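# Local Maxima of the Thin ICA Contrast with Inexact Cumulants: Dimension-Free Bounds for Simultaneous Extraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multivariate contrast of Cruces and Cichocki is studied when $P$ outputs are optimized together and its cumulants, of order $q$, have an arbitrary error of spectral norm $\varepsilon$. We bound the total weighted interference at every second-order stationary point. For complex extraction matrices the bound is $CP\varepsilon^2$, with $C$ an absolute constant, if $q\ge5$, or if $q=4$ and one matrix is released from orthogonality. This order is optimal. With an extra factor that depends on the strength of the outputs, the bound also covers the fully constrained complex contrast of order four. With such a factor and one matrix released, it covers every $q\ge3$, including real matrices when there are fewer outputs than sources.

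## 1. INTRODUCTION

Blind signal extraction seeks $P$ of the $N$ independent components of a linear mixture. Cruces and Cichocki [1] proposed a contrast for this task which adds several squared cumulants and gives each argument its own candidate extraction system. For one output and exact cumulants, their Theorem 1 shows that the global maximum recovers the desired source. Their Theorem 2 shows that every local maximum recovers some source. Their thin SVD algorithm, however, is a local search with several outputs and estimated cumulants.

Later work addresses parts of this situation. For one output and one exact real tensor, Auddy and Yuan [2] list all local maxima. For several outputs, Boumal [3] and Jin [4] proved the conjecture of Zhai et al. [5] that signed permutations are the only local maxima of $\sum G_{ij}^4$ on the orthogonal group. That problem has exact statistics, equal weights and $P=N$. With noise, Kileel, Klock and Pereira [6] locate the second-order critical points of a different, single-output objective in terms of a Frobenius norm error. Dimension-free bounds in spectral norm appear in [2], for a decomposition already known to approximate the tensor well. Local optimality does not supply that knowledge.

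We prove dimension-free bounds from local optimality alone, for any number of cumulant slices and without assumptions on their signs or on the size of the error. The orders and constraints covered are listed in Theorem 1. We know of no earlier bound of this kind for several simultaneous outputs.

## 2. SIGNAL MODEL

The observations are $x(t)=As(t)+n(t)$. Fix an order $q\ge3$, a finite set $\Omega$ of time tuples $\tau=(t_1,\dots,t_q)$ and weights $w_\tau>0$. We assume the following.

**A1** The $N$ sources are independent, with zero mean and unit variance. The noise is Gaussian and independent of them.

**A2** $A$ has full column rank, and the prewhitening matrix $W$ makes $WA$ unitary.

Put
$$c_j=\big(\sqrt{w_\tau}\,\mathrm{Cum}(s_j(t_1),\dots,s_j(t_q))\big)_{\tau\in\Omega},\qquad \sigma_j=\|c_j\|,$$
and number the sources so that $\sigma_1\ge\dots\ge\sigma_N$. Thus $\sigma_j^2$ is the statistic $\psi_\Omega(s_j)$ of [1].

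Each candidate $U^{[m]}$, $m=1,\dots,q$, has a $P\times N$ global transfer matrix $G^m=U^{[m]}WA$, with rows $g_i^m$. The weighted cross-cumulants of the $q$ versions of output $i$ form the vector $T(g_i^1,\dots,g_i^q)$, where
$$T(x^1,\dots,x^q)=\sum_j c_j\,x^1_j\cdots x^q_j .$$
If an argument of the cumulant is conjugated, we replace the corresponding $G^m$ by its conjugate.

**A3** The available statistics form a $q$-linear map $\hat T$ such that $\|(\hat T-T)(x^1,\dots,x^q)\|\le\varepsilon$ for all unit vectors $x^1,\dots,x^q$.

The contrast is
$$\Phi=\sum_{i=1}^P r_i,\qquad r_i=\|\hat T(g_i^1,\dots,g_i^q)\|^2. \tag{1}$$
The first $k$ candidates are *semi-unitary*, $G^m(G^m)^H=I_P$. The others are *free*: their rows only have unit norm. The choice $k=q$ is the constraint of [1]. The choice $k<q$ is known in tensor approximation as partial orthogonality [7].

Candidates may be real or complex, and A3 refers to the same field. Complex candidates can be used with real data, which increases $\varepsilon$ by a factor of at most $2^{q/2}$.

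A point is *second-order stationary* if $\Phi'(0)=0$ and $\Phi''(0)\le0$ along every smooth feasible curve through it. Every local maximum has this property.

## 3. EXTRACTION AT LOCAL MAXIMA

Let $j(i)$ maximize $|G^1_{ij}|$ over $j$. Then $1-|G^m_{i,j(i)}|^2$ is the power that the other sources contribute to output $i$ of candidate $m$.

**Theorem 1** *There is an absolute constant $C$ such that, under A1–A3, every second-order stationary point of (1) satisfies*
$$\sum_{i=1}^P r_i\big(1-|G^m_{i,j(i)}|^2\big)\le C\,L\,P\,\varepsilon^2,\qquad m=1,\dots,q, \tag{2}$$
*in each of the following cases.*

*(i) The candidates are complex, and $k=q\ge5$ or $3\le k<q$. Then $L=1$.*

*(ii) The candidates are complex and $k=q=4$. Then $L=\chi^2$.*

*(iii) $2\le k<q$, and the candidates are complex, or real with $P<N$. Then $L=\chi^6$.*

*In (ii) and (iii) we assume that all $r_i>0$ and put $\chi=1+\sigma_1/\min_i\sqrt{r_i}$.*

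The proof is in Appendix A. In case (i) the bound does not involve $N$, $q$, the number of slices or the values $\sigma_j$. The weights $r_i$ are observable, so (2) certifies the quality of strong outputs. It says nothing about outputs with $r_i$ of order $\varepsilon^2$. Outputs with $|G^1_{i,j(i)}|^2>1/2$ correspond to different sources, because $G^1$ is semi-unitary.

For $P=1$ the constraints do not depend on $k$. Hence (iii) covers the single-output contrast of [1] for all $q\ge3$ and $N\ge2$, and (i) covers its complex form for $q\ge4$.

**Corollary 1** *Let $\varepsilon=0$ and $\sigma_P>0$, with the field and constraints as in (i), (ii) or (iii). A point is a local maximum if and only if each output extracts the same source in all $q$ candidates, these $P$ sources are distinct, and each has $\sigma_j>0$.*

## 4. EXTRACTION OF THE DESIRED SOURCES

A local maximum may select any subset of the sources. The global maximum selects the $P$ most significant ones, provided that the error is small compared with $\Delta=\sigma_P-\sigma_{P+1}$, where $\sigma_{N+1}=0$.

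**Theorem 2** *There are constants $c_q,C_q>0$, depending only on $q$, with the following property. Assume A1–A3, case (i), $\Delta>0$, $\varepsilon\le\Delta/4$ and $P\varepsilon^2\le c_q\Delta\sigma_P$. At every global maximum of (1), the map $i\mapsto j(i)$ permutes $\{1,\dots,P\}$, and*
$$\sum_{i=1}^P\sigma_{j(i)}^2\big(1-|G^m_{i,j(i)}|^2\big)\le C_qP\varepsilon^2,\qquad m=1,\dots,q .$$

The gap is needed to select the sources, but it does not enter the final accuracy.

## 5. EXAMPLES

*The order $P\varepsilon^2$ is optimal.* Take one slice and $N=2P$, with $c_j=1$ for $j\le P$ and $c_j=0$ otherwise. Let $Q$ rotate each coordinate plane $(j,P+j)$ by an angle $0<\theta<\pi/4$, and put $\hat T(x^1,\dots,x^q)=T(x^1Q,\dots,x^qQ)$. Then A3 holds with $\varepsilon=q\theta$. The rows $g_i^m=e_iQ^{-1}$ give a global maximum with all $r_i=1$. There the left side of (2) equals $P\sin^2(\varepsilon/q)$.

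*One semi-unitary candidate is not enough.* Let $\varepsilon=0$, $k=1$, $P=2$ and $\sigma_1>\sigma_2>0$. Give $G^1$ the rows $(e_1\pm e_2)/\sqrt2$, and let all free rows equal $e_1$. Near this point,
$$r_i\le\max_j\sigma_j^2|G^1_{ij}|^2=\sigma_1^2|G^1_{i1}|^2 .$$
Thus $\Phi\le\sigma_1^2$ nearby, with equality at the point. It is a local maximum that mixes two sources.

## 6. DISCUSSION

- The rotation $\mathcal A_{ij}$ used below, and the evaluation of its multiplier term, are adapted from Jin [4]. In that work the remaining curvature term is nonnegative and can be dropped. Here it has no sign, and in cases (i) and (ii) we cancel it against imaginary rotations. We also average over all entries instead of selecting the largest one. The errors then scale with the square root of the interference, which gives the rate $\varepsilon^2$.
- The bounds of [2] hold for each component separately, whereas (2) controls a sum. On the other hand, (2) needs no information on the quality of the fit or on the initialization.
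- We do not treat $q=2$, $k=q=3$, or real candidates with $k=q$, apart from the single-output cases noted above. We do not know whether the factor $L$ is necessary in (ii) and (iii). The results concern the contrast and do not assert convergence of a particular iteration.

## 7. CONCLUSIONS

Under the constraints of Theorem 1, second-order stationarity is enough to control the interference of the thin ICA contrast, even with inexact cumulants. In case (i) the control has optimal order and an absolute constant. Under the gap conditions of Theorem 2, the global maximum also recovers the desired subset.

## A. PROOF OF THEOREM 1

All $O(\cdot)$ constants in this appendix are absolute. Quotients by $r_i=0$ are read as zero.

### A.1. Optimality conditions

We move only a *core* of candidates and freeze the others. The core has $d$ semi-unitary members, relabelled $1,\dots,d$, and possibly one free member, labelled $0$.

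| Case | $d$ | Free member |
|---|---|---|
| (i), $k=q$ | 5 | no |
| (i), $k<q$ | 3 | yes |
| (ii) | 4 | no |
| (iii) | 2 | yes |

Choose it to contain candidate 1 and the candidate for which (2) is to be proved. Complete $G^1,\dots,G^d$ to $N\times N$ unitary matrices. Sums over $m,n$ run from $1$ to $d$ unless stated otherwise.

Let $v_i=\hat T(g_i^1,\dots,g_i^q)$, and let $f_i=\langle\hat T(\cdots),v_i\rangle$ be the resulting multilinear form in the core arguments. Omitted arguments take their current values. By A3,
$$f_i=\sum_l a_{il}\prod_{m\in\text{core}}x^m_l+\big(\text{a form of norm}\le\varepsilon\sqrt{r_i}\big),\qquad |a_{il}|\le\sigma_1\sqrt{r_i}. \tag{3}$$
For $i>P$ put $f_i=0$ and $a_{il}=r_i=0$.

Let $B^m_{il}$ be the value of $f_i$ with $e_l$ in slot $m$. The first-order conditions say that $\Gamma^m=(B^m)^TG^m$ is Hermitian for $m\ge1$, and that $B^0_{il}=r_i\overline{G^0_{il}}$.

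A *test* is a family of skew-Hermitian matrices $K^m$. Put $X^m=G^mK^m$. The coefficient of $t^2$ in $\Phi$ along $G^me^{tK^m}$ is nonpositive. Applying Cauchy–Schwarz to its terms $\|v_h'\|^2$ gives
$$\sum_h\sum_{m\ne n}\mathrm{Re}\,f_h(X_h^m,X_h^n)+\sum_m\mathrm{tr}\big(\Gamma^m(K^m)^2\big)+\sum_h\mathcal G_h\le0, \tag{4}$$
where $\mathcal G_h=|\sum_mf_h(X^m_h)|^2/r_h$.

With a free member, let $\ell_h(x)=\sum_mf_h(X_h^m,x)$, where $x$ occupies slot 0. Moving $g_h^0$ in a direction $x\perp g_h^0$ adds $2\mathrm{Re}\,\ell_h(x)-r_h\|x\|^2$ to the left side of (4). Maximizing over such $x$ shows that (4) also holds with
$$\mathcal G_h=\|\ell_h\|^2/r_h\ \ge\ 2\mathrm{Re}\,\ell_h(x)-r_h\|x\|^2\quad\text{for every }x. \tag{5}$$

Moving one candidate alone gives $\mathrm{tr}(\Gamma^mK^2)\le0$. Hence $\Gamma^m\succeq0$. In the complex case take $K=\mathrm i\,x^Hx$. In the real case $P<N$, so $\Gamma^m$ annihilates an added row, and we rotate that row towards any vector orthogonal to it.

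Define
$$p^m_{ij}=|G^m_{ij}|^2,\qquad z^m_{ij}=\mathrm{Re}\,B^m_{ij}G^m_{ij},\qquad p_{ij}=\frac1d\sum_mp^m_{ij},\qquad z_{ij}=\frac1d\sum_mz^m_{ij}.$$
The matrix $p$ is doubly stochastic. Each $z^m$ has row sums $r_i$, and for $m\ge1$ its column sums are $\Gamma^m_{jj}$. Also $z^0_{ij}=r_ip^0_{ij}$. Let $\gamma_j=\sum_iz_{ij}$.

At an entry $(i,j)$ we write $p,z,r,\gamma$ for $p_{ij},z_{ij},r_i,\gamma_j$, and put
$$D=r+\gamma-2z,\qquad y=(1-p)z,\qquad \delta=z-pr .$$
An unindexed sum runs over all entries. Since $\Gamma^m(g_i^m)^H=(B^m_i)^T$, positivity gives $(z^m_{ij})^2\le p^m_{ij}r_i\Gamma^m_{jj}$. By Cauchy–Schwarz, $z^2\le pr\gamma$. Consequently
$$pD\ge p(1-p)r+\delta^2/r,\qquad y\le\tfrac12(\sqrt p+p)D, \tag{6}$$
where the second inequality follows from $2z\le\sqrt p\,(D+2z)$. Double stochasticity gives
$$\sum z=\sum pr=\sum p\gamma,\qquad \sum pD=2\sum y. \tag{7}$$

Finally put
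$$J_i=\sum_{m\in\text{core}}\sum_jp^m_{ij}(1-p_{ij})\le5,\qquad J=\sum_{i\le P}r_iJ_i,\qquad \eta=\varepsilon\sqrt{PJ}.$$
For $j\ne j(i)$ we have $p^1_{ij}\le1/2$, so $1-p_{ij}\ge1/(2d)$. The left side of (2) is therefore at most $10J$. It remains to bound $J$.

### A.2. Control of the errors

Let $s_{ij}=\mathrm{Re}\,a_{ij}\prod_{m\in\text{core}}G^m_{ij}$. We call $s$, $z$ and the $z^m$ *versions* of $z$. By (3) and Cauchy–Schwarz, for every $m$ in the core,
$$\sum(1-p)|z^m-s|\le\varepsilon\sum_{i\le P}\sqrt{r_iJ_i}\le\eta .$$

Call an expression attached to $(i,j)$ *admissible* if it is a combination, with bounded coefficients, of
$$(1-p_{ij})z_{ij},\qquad p_{ij}\sum_{l\ne j}z_{il},\qquad p_{ij}\sum_{h\ne i}z_{hj},$$
in any versions. Factors $p^m$ and $1-p^m$ may replace $p$ and $1-p$, since $p^m\le dp$ and $1-p^m\le d(1-p)$ for $m\ge1$.

When admissible expressions are summed over $(i,j)$ with bounded weights, each $z_{hl}$ has total coefficient $O(1-p_{hl})$. Exchanging versions thus changes the sum by $O(\eta)$. We write $\doteq$ for equality after such an exchange.

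Let $H(K)$ denote the first two sums in (4), with $f_h$ replaced by its diagonal part in (3) and $\Gamma^m$ unchanged. Suppose that a nonnegatively weighted family of tests satisfies
$$\sum_{\text{tests}}\text{weight}\cdot\|X^m_h\|^2=O(J_h)\qquad(h\le P). \tag{8}$$
Then using $H$ in the weighted sum of (4) costs $O(\varepsilon\sum_h\sqrt{r_h}J_h)=O(\eta)$.

### A.3. The tests

In candidate $m$, let $R_i=(g_i^m)^Hg_i^m$ and let $E_j$ be the projector on coordinate $j$. Define
$$\mathcal A_{ij}=R_iE_j-E_jR_i,\qquad \mathcal B_{ij}=\mathrm i\,(R_iE_j+E_jR_i-p^m_{ij}R_i-p^m_{ij}E_j),$$
$$\mathcal C_{ijl}=\mathrm i\,(E_jR_iE_l+E_lR_iE_j)\quad(j\ne l),\qquad \mathcal F_{il}=\mathcal B_{il}+\mathrm i\,p^m_{il}R_i .$$
For $h\ne i$ and $l\ne j$, the entries of $X^m$ are as follows, with $G=G^m$ and $p^m=p^m_{ij}$.

| Test | $(i,j)$ | $(i,l)$ | $(h,j)$ | $(h,l)$ |
|---|---|---|---|---|
| $\mathcal A_{ij}$ | $(1-p^m)G_{ij}$ | $-p^mG_{il}$ | $-p^mG_{hj}$ | $-\overline{G_{ij}}G_{hj}G_{il}$ |
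| $\mathcal B_{ij}$ | $\mathrm i(1-p^m)G_{ij}$ | $0$ | $0$ | $\mathrm i\,\overline{G_{ij}}G_{hj}G_{il}$ |

We also use the *transposed* tests, in which the projectors $R$ and $E$ exchange roles.

To check (8), put $\mu_h=\sum_jp^m_{hj}(1-p^m_{hj})\le dJ_h$. The sum of $\|X_h^m\|^2$ is at most $2\mu_h$ over the $\mathcal A$'s, over the $\mathcal B$'s, and over the transposed $\mathcal C$'s. It is at most $4\mu_h$ over the $\mathcal C$'s, because
$$\sum_ip^m_{ij}(1-p^m_{ij})\le1-(p^m_{hj})^2 .$$
The tests $\mathcal F_{il}$ and their transposes $\mathcal B_{il}+\mathrm ip^m_{il}E_l$ will have weights $O(1-p_{il})$. Their extra terms contribute at most constant multiples of
$$\sum_lp^m_{hl}(1-p_{hl})\qquad\text{and}\qquad\sum_lp^m_{hl}\sum_ip_{il}(1-p_{il}),$$
respectively. Both are $O(J_h)$. So (8) holds for every family used below.

**Lemma 1** *For complex candidates and weights $0\le\lambda_{ij}\le4$, we have $\sum\lambda\Pi\le O(\eta)$, where*
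$$\Pi=p(dp-2)D+d\,\delta^2/r+d(1-p)^2(p^2r+2p\delta).$$

*Proof.* From $R_iE_jR_i=p^mR_i$ and $E_jR_iE_j=p^mE_j$ we get
$$\mathcal A_{ij}^2=-p^m(R_i-E_j)^2,\qquad \mathcal B_{ij}^2=(1-p^m)\mathcal A_{ij}^2 .$$
Moreover $\mathrm{tr}\,\Gamma^m(R_i-E_j)^2$ is $D$ in the version $z^m$. In the table, the products $X^mX^n$ of the two tests cancel at $(i,j)$ and at every $(h,l)$. Hence
$$H(\mathcal A_{ij})+H(\mathcal B_{ij})\doteq D\Big[\sum_{m\ne n}p^mp^n-\sum_mp^m(2-p^m)\Big]=dp(dp-2)D. \tag{9}$$
For $\mathcal A_{ij}$ we have $\mathrm{Re}\sum_mf_i(X_i^m)=d\delta$, so
$$\mathcal G_i\ge d^2\delta^2/r. \tag{10}$$
For $\mathcal B_{ij}$ we have $\zeta:=\mathrm{Im}\sum_mf_i(X_i^m)=\sum_m(1-p^m)z^m$. Using $\zeta^2/r\ge2t\zeta-t^2r$ with $t=dp(1-p)$,
$$\mathcal G_i\ge2t\zeta-t^2r\doteq d^2(1-p)^2(p^2r+2p\delta).$$
Sum (4) with the weights $\lambda$ and divide by $d$. ∎

**Lemma 2** *Let the candidates be complex. Let $u,\kappa$ be functions of $p$ with values in $[0,p]$. Suppose that, for every probability vector $(p_j)$,*
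$$t_j\kappa_j\ge u_j^2,\qquad\text{where }t_j=1+2u_j-\Theta/2,\quad \Theta=\sum_l\kappa_l .$$
*Put $\omega=2+2u-\kappa$ and*
$$\begin{aligned}V(r,\gamma)={}&\omega\big[(d-1)z-2(d-2)pz-pr-p(2-dp)\gamma\big]\\&+2u\big[(d-1)pr+z-dpz\big]-\kappa\big[(d-p)r-(d-1)z\big].\end{aligned}$$
*Then $\sum\big(V(r,\gamma)+d\omega\delta^2/r\big)\le O(\eta)$. The same holds with $V(\gamma,r)$ in place of $V(r,\gamma)$.*

*Proof.* Fix $i$. For a real matrix $M$ with columns $M_l$, set $K^m_{jl}=M_{jl}\overline{G^m_{ij}}G^m_{il}$. Then
$$X^m_{hl}=G^m_{il}\sum_jG^m_{hj}\overline{G^m_{ij}}M_{jl}.$$
The pair terms of $H$ therefore equal $d\sum_lF_l(M_l,M_l)$, for real symmetric bilinear forms $F_l$. Likewise $\sum_m\mathrm{tr}(\Gamma^mK^m(K^m)^H)=d\sum_lC_l(M_l,M_l)$, where
$$C_l(x,x')=\frac1d\sum_mp^m_{il}\,\mathrm{Re}\,(x\circ g_i^m)\Gamma^m(x'\circ g_i^m)^H$$
and $\circ$ is the entrywise product. Put $W_l=F_l+C_l$. It follows that
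$$H(K)/d=\sum_l(W_l-2C_l)(M_l,M_l)\quad\text{for antisymmetric }M,$$
$$H(\mathrm iK)/d=-\sum_lW_l(M_l,M_l)\quad\text{for symmetric }M.$$

Let $\mathbf 1$ be the all-ones vector. Orthogonality of the rows gives
$$W_l(x,\mathbf 1)=(d-1)s_{il}\sum_jp_{ij}x_j+\frac1d\sum_mp^m_{il}\sum_jz^m_{ij}x_j .$$
Thus, at the entry $(i,j)$,
$$\sum_{l\ne j}W_l(e_j,\mathbf 1)\doteq(d-1)pr+z-dpz,\qquad \kappa\sum_{l\ne j}W_l(\mathbf 1,\mathbf 1)\doteq\kappa\big[(d-p)r-(d-1)z\big]. \tag{11}$$
Direct substitution also gives
$$\begin{aligned}d\,W_j(\mathbf 1-e_j,\mathbf 1-e_j)={}&s_{ij}\sum_{m\ne n}(1-p^m)(1-p^n)+\sum_{h\ne i}s_{hj}\sum_{m\ne n}p^mp^n\\&+\sum_mp^m\Big[\sum_{l\ne j}z^m_{il}-(1-p^m)z^m_{ij}+p^m\sum_{h\ne i}z^m_{hj}\Big]\\\doteq{}&d\big[(d-1)z-2dpz+pr+dp^2\gamma\big].\end{aligned}$$

Write $b_{jl}=W_l(e_j,e_j)$ and $b_j=\sum_{l\ne j}b_{jl}$. These are the terms of unknown sign. The test $\mathcal A_{ij}$ has $M_j=\mathbf 1-e_j$ and $M_l=-e_j$ for $l\ne j$. Its $C_l$ terms add up to $pD$ after exchanging versions, as in Lemma 1. Therefore
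$$H(\mathcal A_{ij})/d\doteq b_j+(d-1)z-2(d-2)pz-pr-p(2-dp)\gamma. \tag{12}$$

For real $\alpha,\beta$, the test $\alpha\mathcal C_{ijl}-\beta\mathcal F_{il}$ comes from a symmetric $M$. Its column $l$ is $\alpha e_j-\beta\mathbf 1$, its column $j$ is $(\alpha-\beta)e_l$, and its other columns are $-\beta e_l$. Hence
$$-H/d=\alpha^2(b_{jl}+b_{lj})-2\alpha\beta\big(b_{lj}+W_l(e_j,\mathbf 1)\big)+\beta^2\big(b_l+W_l(\mathbf 1,\mathbf 1)\big).$$
By hypothesis we may average over $(\alpha,\beta)$ with $E\alpha^2=t_j$, $E\alpha\beta=u_j$ and $E\beta^2=\kappa_j$. Now sum over ordered pairs $j\ne l$. The total weight of $\mathcal F_{il}$ is $\Theta-\kappa_l\le1-p_{il}$, as (8) requires. The coefficient of $b_{jl}$ in $-H/d$ is
$$t_j+(t_l-2u_l)+(\Theta-\kappa_j)=\omega_j .$$
Adding the tests (12) with weights $\omega_j$ therefore cancels every $b_{jl}$. Summing over $i$ and using (4), (10) and (11) proves the first claim.

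The form $H$ is unchanged when $G^m,B^m,X^m$ and $a$ are all transposed. The multiplier becomes $(G^m\Gamma^m(G^m)^H)^T$, which is again Hermitian. By the table, the tests $\mathcal A$ are mapped to themselves, so (10) still applies to them. This proves the second claim. ∎

### A.4. Case (i)

*Five semi-unitary candidates.* Use Lemma 2 with $u=\kappa=0$, and give its two inequalities the weights $3/10$ and $1/5$. By (7),
$$\sum\big[3p^2D+p(1-p)(r-6z)+5\delta^2/r\big]\le O(\eta).$$
Add Lemma 1 with $\lambda=3p/2$. The coefficient of $D$ becomes $15p^3/2$. By (6), each summand is then at least
$$p(1-p)r\,\varphi(p)-6p(1-p)|\delta|+\big(5+\tfrac{15}2p+\tfrac{15}2p^2\big)\delta^2/r,$$
where $\varphi(p)=1-6p+15p^2-\frac{15}2p^3$.

On $[0,1]$, $\varphi$ is smallest at $(10-2\sqrt{10})/15$, where it exceeds $3/10$. Also $36p(1-p)\le5+\frac{15}2p+\frac{15}2p^2$, because the difference has negative discriminant. Completing the square, the two terms in $\delta$ add up to at least $-p(1-p)r/4$. Thus
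$$J=5\sum p(1-p)r=O(\eta),$$
which gives $J=O(P\varepsilon^2)$.

By (7), the second inequality of Lemma 2 alone implies $3\sum pD\le J+O(\eta)$. Hence also
$$\sum pD=O(P\varepsilon^2). \tag{13}$$

*Three semi-unitary candidates and a free one.* Use the tests $\mathcal A_{ij}$ and $\mathcal B_{ij}$, and apply (5) with $x_{hl}=\xi_{hl}G^0_{hl}$.

- For $\mathcal A_{ij}$, take $\xi_{ij}=3(1-p)$, take $\xi=-3p$ on the rest of row $i$ and column $j$, and take $\xi=0$ elsewhere.
- For $\mathcal B_{ij}$, take $\xi_{ij}=-3\mathrm i(1-p)$ and $\xi=0$ elsewhere.

The sum of $\|x_h\|^2$ over these tests is $O(\sum_lp^0_{hl}(1-p_{hl})^2)=O(J_h)$. Replacing $\ell_h$ by its diagonal part therefore costs $O(\eta)$. The right side of (5), summed over $h$, becomes $\sum_{h,l}(2s_{hl}-z^0_{hl})|\xi_{hl}|^2$. For the two tests together this is $\doteq18(1-p)y+9p^2D$.

Adding (9) and dividing by 6,
$$\sum\big[(3p^2-p)D+3(1-p)y\big]\le O(\eta).$$
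By (7) and then (6), the left side is at least
$$\sum pD\big(\tfrac12-\tfrac32\sqrt p+\tfrac32p\big)\ge\tfrac18\sum pD .$$
On the other hand,
$$J=3\sum p(1-p)r+\sum(1-p)z^0\le\tfrac72\sum pD+O(\eta).$$
So $J=O(\eta)$. Both $J=O(P\varepsilon^2)$ and (13) follow.

### A.5. Case (ii)

In Lemma 2 take $u=p$ and $\kappa=4p^2/(3+6p)\le4p/9$. Then $t_j\ge\frac79(1+2p_j)$, so $t_j\kappa_j\ge u_j^2$. Also $\omega\ge2$. We have
$$\begin{aligned}V(r,\gamma)+V(\gamma,r)&=\omega(3-4p)(2y-pD)+6p^2D+4py-\kappa\big[(4-p)D+2y\big]\\&=6(2y-pD)+\big[8p^2(1+p)-4\kappa(1-p+p^2)\big]D-\big[16p^2+8\kappa(1-p)\big]y .\end{aligned}$$
The term $6(2y-pD)$ sums to zero by (7). Adding Lemma 1 with $\lambda=4p^2$ gives
$$\sum\Big\{p^2\big[\alpha D-\beta y+16(1-p)^2(p^2r+2p\delta)\big]+16\delta^2/r\Big\}\le O(\eta),$$
where
$$\alpha=8+16p^2-\frac{16(1-p+p^2)}{3(1+2p)}>0,\qquad \beta=16+\frac{32(1-p)}{3(1+2p)} .$$

Substitute $y=(1-p)(pr+\delta)$. The terms linear in $\delta$ have total modulus at most
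$$32p^2(1-p)|\delta|\le16\delta^2/r+16p^4(1-p)^2r .$$
By (6), each summand is therefore at least $p^2(1-p)r(\alpha-\beta p)$. Since $(1+p-p^2)/(1+2p)\le1-2p/3$,
$$\alpha-\beta p\ge\tfrac83-\tfrac{112}9p+16p^2\ge\tfrac{20}{81}.$$
Hence
$$\sum p^2(1-p)r=O(\eta). \tag{14}$$

Put $\theta_i=\sum_jp_{ij}^2$. Every probability vector satisfies
$$\sum_jp_{ij}^2(1-p_{ij})\ge\theta_i\big(1-\max_jp_{ij}\big)\ge\tfrac12\theta_i(1-\theta_i). \tag{15}$$
The arithmetic–geometric mean inequality gives $\sqrt{r_i}\le\sigma_1\theta_i+\varepsilon$. So either $r_i\le4\varepsilon^2$ or $\theta_i\ge1/(2\chi)$. By (14) and (15),
$$J=4\sum_ir_i(1-\theta_i)\le16P\varepsilon^2+O(\chi\eta),$$
and thus $J=O(\chi^2P\varepsilon^2)$.

### A.6. Case (iii)

Put $\eta'=\varepsilon\sum_{i\le P}(\sigma_1+\sqrt{r_i})\sqrt{J_i}\le\chi\eta$. The first-order condition for the free candidate reads
$$r_h\overline{G^0_{hl}}=a_{hl}G^1_{hl}G^2_{hl}+\nu_{hl},\qquad \|\nu_h\|\le\varepsilon\sqrt{r_h}. \tag{16}$$
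Let $\tilde z_{hl}=|a_{hl}G^1_{hl}G^2_{hl}|^2/r_h$. It differs from $s_{hl}$ by at most $\sigma_1|G^1_{hl}||\nu_{hl}|/\sqrt{r_h}$. It can therefore serve as another version of $z$, at a cost $O(\eta')$.

Apply $t_m\mathcal A_{ij}$ to candidate $m=1,2$, with random signs satisfying $Et_1t_2=1/2$. Insert (16) in the pair terms of (4), and use $\mathcal G_h=\|\ell_h\|^2/r_h$. By (3) and (8), discarding all error forms and all $\nu_h$ costs $O(\eta')$ in the sum over $(i,j)$. Apart from the multiplier terms, the mean contribution of an entry $(h,l)$ is
$$\frac{|a_{hl}|^2}{r_h}\Big(|X^1G^2|^2+|G^1X^2|^2+\mathrm{Re}\,X^1G^2\overline{G^1X^2}+\mathrm{Re}\,X^1X^2\overline{G^1G^2}\Big),$$
where all factors are taken at $(h,l)$ and $X^m$ is as in the table.

This is nonnegative, since each real part is at least $-|X^1G^2||G^1X^2|$. We keep only row $i$ and column $j$. There $X^m=\xi_mG^m$ with $\xi_m$ real, and the contribution is $\tilde z_{hl}(\xi_1+\xi_2)^2$. Including the multiplier terms, the total is $\doteq4(1-p)y+4p^2D-2pD$.

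Sum with weights $(1+p)/2$ and use (7) to get
$$\sum p^2\big[(1+2p)D-2y\big]\le O(\eta+\eta').$$
By (6), the bracket is at least $(1-\sqrt p+p)D\ge\frac34D$. Hence
$$\sum p^2(1-p)r\le\sum p^2D=O(\eta+\eta'). \tag{17}$$

We next bound the part $\sum_jz^0_{ij}(1-p_{ij})$ of $r_iJ_i$. If $\max_jp_{ij}\le1/2$, it is at most $r_i\le2r_i(1-\theta_i)$. If $p_{ij}>1/2$ for some $j$, it is at most $r_i(1-\theta_i)+\sum_{l\ne j}z^0_{il}$. Since $z^0\ge0$, the last sum is at most $4p^2D$ in the version $z^0$. Therefore
$$J\le4\sum_ir_i(1-\theta_i)+4\sum p^2D+O(\eta). \tag{18}$$

Cauchy–Schwarz gives $\sqrt{r_i}\le\sigma_1\sqrt{\theta_i}+\varepsilon$. So either $r_i\le4\varepsilon^2$ or $\theta_i\ge1/(4\chi^2)$. By (15), (17) and (18), $J\le16P\varepsilon^2+O(\chi^3\eta)$. Thus $J=O(\chi^6P\varepsilon^2)$. ∎

## B. PROOF OF COROLLARY 1

When $\varepsilon=0$ we have $\eta=\eta'=0$. Section A.4, or (14)–(15), or (15) and (17)–(18), gives $J=0$ without assuming that all $r_i>0$. At a local maximum, each output with $r_i>0$ therefore extracts one source in all candidates. These sources are distinct. Call their set $S$.

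Suppose that some output has $r_i=0$. In the semi-unitary candidates, all such outputs are supported outside $S$. Rotate the coordinates outside $S$ in each of these candidates, and vary the free rows of the zero outputs. This leaves the positive outputs unchanged.

The contribution of the zero outputs is a nonnegative real-analytic function on a connected product of rotation groups and spheres. By local maximality it vanishes on an open set, hence everywhere. But $|S|<P$, so some $j\notin S$ has $\sigma_j>0$, and output $i$ can be moved to source $j$. This is a contradiction.

Conversely, suppose that output $i$ extracts a source $j$ with $\sigma_j>0$. At a nearby point put $I=\sum_{m=1}^q(1-|G^m_{ij}|^2)$. Since $q\ge3$,
$$\sqrt{r_i}\le\sigma_je^{-I/2}+\sigma_1I^{3/2}\le\sigma_j$$
for small $I$. So every term of (1) is locally maximal. ∎

## C. PROOF OF THEOREM 2

Constants may now depend on $q$. Fix a core and keep the notation of Appendix A. Put
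$$I_i=\sum_{m=1}^q\big(1-|G^m_{i,j(i)}|^2\big),\qquad Y_i=\sum_j(1-p_{ij})z_{ij},\qquad Z_i=\sum_j\delta_{ij}^2/r_i,$$
and $\hat\sigma_j=\|\hat T(e_j,\dots,e_j)\|$. By (2), (6), (7) and (13), the sums $\sum_ir_iI_i$, $\sum_iY_i$ and $\sum_iZ_i$ are $O(P\varepsilon^2)$.

Row $z_i$ of $z$ satisfies $\|z_i\|\le r_i+\sqrt{r_iZ_i}\le2r_i+Z_i$. Hence
$$Y_i=r_i-\langle z_i,p_i\rangle\ge-r_i-Z_i. \tag{19}$$

Call output $i$ *good* if $I_i<1/2$. Good outputs have distinct $j(i)$, and the $r_i$ of the other outputs add up to $O(P\varepsilon^2)$. For a good output and $j=j(i)$,
$$r_i-z_{ij}=Y_i+\langle z_i,p_i-e_j\rangle\le Y_i+O(r_iI_i+Z_i).$$

In the expression defining $z^m_{ij}$, replace each other argument $g_i^n$ by $G^n_{ij}e_j$. This does not change the contribution of $T$. By A3,
$$z_{ij}\le\hat\sigma_j\sqrt{r_i}+\varepsilon\sqrt{qr_iI_i}\le\tfrac12(\hat\sigma_j^2+r_i)+O(\varepsilon^2+r_iI_i).$$
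Combining the last two displays,
$$r_i\le\hat\sigma_{j(i)}^2+2Y_i+O(\varepsilon^2+r_iI_i+Z_i).$$

Let $S$ be any set of good outputs. Sum this inequality over $S$, and use (19) outside $S$. Comparing the global maximum with the point $g_i^m=e_i$, we obtain
$$\sum_{j\le P}\hat\sigma_j^2\le\Phi\le\sum_{i\in S}\hat\sigma_{j(i)}^2+O\Big(P\varepsilon^2+\sum_{i\notin S}r_i\Big). \tag{20}$$

First let $S$ contain all good outputs. If $j(S)\ne\{1,\dots,P\}$, the two sums of $\hat\sigma^2$ in (20) differ by at least
$$(\sigma_P-\varepsilon)^2-(\sigma_{P+1}+\varepsilon)^2\ge\Delta\sigma_P/2 .$$
This is impossible when $c_q$ is small enough. So all outputs are good, and $j(\cdot)$ permutes $\{1,\dots,P\}$.

Now let $S$ omit a single output $i$. Then (20) gives $(\sigma_{j(i)}-\varepsilon)^2=O(P\varepsilon^2+r_i)$. Since $\varepsilon\le\sigma_{j(i)}/4$ and $P\varepsilon^2\le c_q\sigma_{j(i)}^2$, a small enough $c_q$ yields $\sigma_{j(i)}^2=O(r_i)$. The result follows from (2). ∎
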